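\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tO}{\tilde O}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Dynamic Regret in LQR Control\\ with Unknown, Unstable and Drifting Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonstochastic control of a linear system that is unknown, possibly unstable, and changing slowly on average. No stabilizing controller is given, and the disturbances and the strongly convex costs are adversarial. We give a polynomial-time controller that keeps the state bounded and has expected dynamic policy regret
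\[
\tO\Big(\sqrt n+n^{3/5}V^{2/5}+\min\{n^{1/3}(\tau C)^{2/3},\;n^{3/5}C^{2/5}\}\Big)
\]
against every bounded time-varying linear dynamic controller of a given order. Here $V$ is the total variation of the system, $C$ is the total variation of the comparator, and $\tau\in[1,\infty]$ is the length of the comparator's memory. The algorithm knows none of the three. The rate is minimax optimal up to logarithmic factors whenever $C\ge V$, already for scalar LQR. In particular, the rate $n^{1/3}C^{2/3}$ known for disturbance action policies degrades with the memory of the comparator until it saturates at $n^{3/5}C^{2/5}$.
\end{abstract}

\section{Introduction}

An agent steers the linear system
\begin{equation}
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_1=0,\qquad \|w_t\|\le 1, \label{eq:sys}
\end{equation}
over rounds $t\in[n]:=\{1,\dots,n\}$. It sees $x_t\in\R^{d_x}$, picks $u_t\in\R^{d_u}$, pays $c_t(z_t)$ with $z_t:=(x_t,u_t)$, and receives a subgradient $g_t\in\partial c_t(z_t)$. The costs are strongly convex; the linear quadratic regulator (LQR) is the case of one fixed positive definite quadratic. An adversary fixes the plants $\theta_t:=[A_t\ B_t]$, the disturbances and the costs before play begins. The plants are hidden from the agent. They may be unstable, and there need not be a single feedback gain that stabilizes all of them.

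We compare the agent with controllers that have an internal state and can be retuned in every round.

\begin{definition}[Comparators]\label{def:comp}
A comparator of order $k$ consists of an initial state $s_1\in\R^k$ and matrices $M_{1:n}$. Its trajectory $z_t^*=(x_t^*,u_t^*)$ obeys \eqref{eq:sys} together with
\[
(s_{t+1},u^*_t)=M_t\,(s_t,x^*_t,1).
\]
Let $A^{\rm cl}_t$ be the linear part of the resulting map $(s_t,x_t^*)\mapsto(s_{t+1},x^*_{t+1})$. The comparator is \emph{$R$-bounded with memory $\tau\in[1,\infty]$} if, for all indices within the horizon,
\[
\|M_t\|\le R,\qquad \|(s_t,z_t^*)\|\le R,\qquad \|A^{\rm cl}_{t+i-1}\cdots A^{\rm cl}_t\|\le Re^{-i/\tau}.
\]
\end{definition}

The universal dynamic regret and the two measures of non-stationarity are
\[
\Reg:=\sum_{t=1}^n \big(c_t(z_t)-c_t(z_t^*)\big),\qquad
V:=\sum_{t<n}\|\theta_{t+1}-\theta_t\|,\qquad
C:=\sum_{t<n}\|M_{t+1}-M_t\|.
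\]
The comparator may be chosen with knowledge of all plants, disturbances and costs. The class contains gain schedules $u_t=-K_tx_t$ and sequences of disturbance action policies (DAPs). With $\tau=\infty$ it also contains controllers with no stability margin, such as an oscillator that cancels a vibration of drifting frequency.

\citet{bw22} showed that the optimal dynamic regret of LQR against DAP sequences is $\tilde\Theta(n^{1/3}C^{2/3}\vee1)$ when the plant is fixed and known. \citet{lgk22} obtained the rate $n^{3/5}V^{2/5}$ for unknown drifting plants. They assume stochastic noise, compete with the optimal controller for that noise, and are handed a stabilizing gain for every round. As Baby and Wang observe, neither result covers the other. A drone that carries a changing load through gusts faces both kinds of change at once, and nobody hands it stabilizing gains. We show that both rates can be attained together in that situation.

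Our contributions are as follows. Write
\[
\psi_\tau(n,C):=\min\{n^{1/3}(\tau C)^{2/3},\;n^{3/5}C^{2/5}\},\qquad \psi_\infty(n,C):=n^{3/5}C^{2/5}.
\]
\begin{itemize}
\item We give a polynomial-time controller with expected regret $\tO(\sqrt n+n^{3/5}V^{2/5}+\psi_\tau(n,C))$ that needs no model, no stabilizing gain and no knowledge of $V$, $C$ or $\tau$ (Theorem~\ref{thm:main}). The plants need only be stabilizable and vary slowly on average. The leading terms depend polynomially on all problem parameters.
\item Its states and inputs are bounded with probability one, uniformly in $n$.
\item We prove a matching lower bound for all $n$, all $\tau$ and all $C\ge V$ (Theorem~\ref{thm:lb}). The price of a moving comparator therefore changes form at $\tau\approx(n/C)^{2/5}$, even when the plant is known.
\end{itemize}

\textbf{Notes on novelty and impact.} The algorithm of \citet{bw22} regresses on past disturbances. When the plant is unknown these cannot be computed, and an error $\varepsilon$ in them threatens to cost $\varepsilon$ per round. We never estimate them. Since $w_t=x_{t+1}-\theta_tz_t$, the comparator's action is \emph{exactly} the output of a slowly varying state-space model driven by the agent's own trajectory, and we learn that model directly. An estimate of the plant is needed only to compute gradients, where strong convexity reduces the price of its error to $\varepsilon^2$.

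A second difficulty is that drift can destabilize the current gain while the observed state stays small. We show that one random probe handles both cases: either it measures the response of a stable loop, or it raises an alarm with probability at least $1/2$.

Section~\ref{sec:prelim} states the assumptions and Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:fore} solves a forecasting problem, which Section~\ref{sec:lqr} applies to control. Appendix~\ref{app:tools} lists the standard results we use, and Appendix~\ref{app:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean or operator norms unless marked otherwise. Let $d:=\max\{d_x,d_u\}$, $n\ge2$ and $R\ge1$. For a square matrix $F$ put $\sigma(F):=\sum_{i\ge0}\|F^i\|$, which is finite exactly when $F$ is stable. For an interval $I$, let $V_I$ be the sum of $\|\theta_{t+1}-\theta_t\|$ over $t$ with $t,t+1\in I$. The agent knows a constant $\kappa\ge2$ for which the following hold.

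\textbf{Assumption 1 (stabilizability).} Every $\theta_t$ lies in the set $\mathcal P$ of plants $\theta=[A\ B]$ such that $\|\theta\|\le\kappa$ and $\sigma(A-BK^\star)\le\kappa$ for some $K^\star$ with $\|K^\star\|\le\kappa$. The gain $K^\star$ depends on $\theta$ and is unknown.

\textbf{Assumption 2 (costs).} Each $c_t$ is $(1/\kappa)$-strongly convex and satisfies $0\le c_t(z)\le\kappa(1+\|z\|^2)$. Its subgradients at $z$ have norm at most $\kappa(1+\|z\|)$.

\textbf{Assumption 3 (slow change on average).} There is an unknown $\nu\ge0$ such that for every interval $I\subseteq[n-1]$,
\[
\sum_{t\in I}\min\{1,\|\theta_{t+1}-\theta_t\|/\mu\}\le \nu+\mu|I| .
\]
Here $\mu=\exp(-\poly(\kappa,d))$ is a constant fixed in Appendix~\ref{app:stab}.

Assumption 3 is a condition of average dwell-time type \citep{hm99}. It permits perpetual drift at speed $\mu^2$, or a jump of any size every $1/\mu$ rounds. Since $\mu$ does not depend on $n$, it permits $V$ to be linear in $n$.

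\begin{remark}[A bound on $V$ alone is not enough]
Let $A_t=2$. Let $B_1,\dots,B_{m+1}$ be independent random signs, with $B_t$ constant afterwards. Let $w_1=1$ and $w_t=0$ for $t>1$. Every controller has $\E x_2^2\ge1$ and $\E x_{t+1}^2\ge4\E x_t^2$ for $2\le t\le m+1$. The comparator $u_t=-2B_tx_t$ pays $5$ in total under the cost $x^2+u^2$. So for $m=\lceil\log_2n\rceil$ and large $n$, the regret is at least $n^2-5$, although $V,C=O(\log n)$.
\end{remark}

From here on, $\tO$ hides factors polynomial in $\kappa,d,k,R$ and $\log n$, and never in $\tau$. The function $\psi_\tau$ is nondecreasing, concave and homogeneous of degree one. Hence
\begin{equation}
\sum_i\psi_\tau(n_i,C_i)\le\psi_\tau\Big(\sum_in_i,\sum_iC_i\Big),\qquad
\psi_\tau(n,C+V)\le\psi_\tau(n,C)+n^{3/5}V^{2/5}. \label{eq:psi}
\end{equation}

\section{Related work}\label{sec:lit}

\textbf{Online control of known systems.} \citet{abhks19} introduced regret against DAPs. \citet{fs20} reduced LQR to regression with delayed labels and obtained polylogarithmic regret. \citet{zywz23} proved dynamic regret $\tO(\sqrt{n(1+C)})$ for convex costs, and \citet{bw22} obtained the fast rate for LQR. We also pass through delayed regression, but by linearizing the cost, since the Riccati solution is not available to us. \citet{xu26} studies static regret against policies with no common decay rate. His logarithmic bound for linear state feedback uses a cover of the gains and need not be efficient.

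\textbf{Unknown fixed systems.} Given a stabilizing gain, \citet{hks20} obtained static regret $\tO(n^{2/3})$ by correlating states with random inputs, as our probes do. \citet{s20} obtained $\tO(\sqrt n)$ for strongly convex costs by proving that his algorithm is quadratically sensitive to model error. That rate is optimal even with stochastic noise \citep{sf20}. \citet{ch21} removed the stabilizing gain for controllable systems, with regret $\tO(n^{2/3})$ plus a term exponential in the dimension, and showed that such a term is unavoidable. We borrow their escalating impulses.

\textbf{Unknown changing systems.} The closest work is \citet{lgk22}, discussed above. Like them, we detect change by randomized tests at many scales, an idea from non-stationary bandits \citep{ago19,wl21}. \citet{mgsh21} allow adversarial disturbances and explore at random times. They treat stable systems and convex costs, with bounds in terms of the variability of the system on an interval. Stability under slow drift is a classical topic in adaptive control \citep{mg88}, studied there without regret guarantees. To our knowledge, no earlier dynamic regret bound covers unknown, unstable, drifting plants under adversarial disturbances without supplied stabilizing gains.

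\textbf{Dynamic regret in online learning.} For curved losses the rate $n^{1/3}C^{2/3}$ is due to \citet{bw21}. It was later extended to proper learning on general domains \citep{zzs25,wang26}. We adapt the idea of \citet{wang26} of replacing the comparator by an unbiased random sequence with few switches. Our comparators depend nonlinearly on their parameters and carry a state, so we must also control a bias. The exponent $2/5$ appears in \citet{bw23} for second-order variation. The reason is related: a state that does not decay integrates changes in the parameters.

\textbf{Forecasting with long memory.} Spectral filtering \citep{hsz17} and preconditioning \citep{mh25} handle marginally stable systems whose eigenvalues are on or near the real axis. We need arbitrary eigenvalues and arbitrary labels. Our forecaster follows the template of online gradient boosting \citep{bhkl15}, with weak learners that also filter the predictions of the previous stage.

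\section{Non-stationary forecasting against state-space models}\label{sec:fore}

\subsection{Forecasting framework}

In round $t$ the learner sees a feature vector $\phi_t$ and predicts $\hat y_t\in\R^{d_y}$. The label $y_t$ arrives at the end of round $t+h$. Features and labels are arbitrary, with dimension at most $k$ and norm at most $\Gamma\ge2$. A \emph{model} consists of $\zeta_0\in\R^k$ and matrices $\Theta_t=[F_t\ E_t]$. It evolves by
\[
\zeta_t=F_t\zeta_{t-1}+E_t\phi_t ,
\]
and its prediction $f_t$ is the first $d_y$ coordinates of $\zeta_t$. We call the model \emph{regular with memory $\tau$} if $\|\Theta_t\|\le\Gamma$, $\|\zeta_t\|\le\Gamma$ (including $t=0$) and $\|F_{t+i-1}\cdots F_t\|\le\Gamma e^{-i/\tau}$. In this section and its proofs, $\tO$ hides factors polynomial in $k,\Gamma,h$ and $\log n$.

\subsection{The Algorithm}

The base learner runs for a prescribed number $\ell\le n$ of rounds. For a sufficiently large absolute constant $c_0$, set
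\[
L=\lceil c_0k\log(n\Gamma)\rceil,\quad r=(3e^2\Gamma)^{-1/\ell},\quad J=\lceil\log_2\ell\rceil+1,\quad T_j=2^jL,\quad p=\big(6e^3\Gamma(1+kJ)\big)^2 .
\]
For $0\le j\le J$ and an integer $l$ modulo $T_j$, define the filter
\[
a_{j,l}[u]=r^{-u}e^{-2\pi\ii lu/T_j}\,\mathbf 1\{0\le u<T_j\}.
\]
It acts on a sequence $o$ by $(a*o)_t=\sum_{u=0}^{t-1}a[u]o_{t-u}$. A \emph{bank} is a set $\{a_{j,l}:l_0\le l\le l_0+24kL^2\}$. There are $O(L\ell)$ banks, each describing a narrow frequency band at one time scale. The algorithm is shown in Fig.~\ref{fig:fore}.

\begin{figure}[h!]
\centering
\fbox{\begin{minipage}{14.5cm}
\textbf{Cascade} (rounds numbered $1,\dots,\ell$). Append the coordinate $\mathbf 1\{t=1\}$ to $\phi_t$ and put $o^0_t=0$. In round $t$, for layers $i=0,\dots,\lceil p\log(n\Gamma^2)\rceil$:
\begin{enumerate}
\item For each bank, predict $y_t$ by online ridge regression (Fact~\ref{fact:ridge}, parameter $2^{-L}$). The features are $o^i_t$ and the real and imaginary parts of $(a*\phi)_t$ and $(a*o^i)_t$, for all $a$ in the bank.
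\item Combine these predictions by exponential weights (Fact~\ref{fact:ew}) to obtain $o_t^{i+1}$.
\end{enumerate}
Output the prediction of the last layer.

\medskip
\textbf{Forecaster.} Run one Cascade on every dyadic subinterval of $[n]$. Combine the active ones by Fact~\ref{fact:ew}.
\end{minipage}}
\caption{The forecaster.}\label{fig:fore}
\end{figure}

\subsection{Main Results}

\begin{theorem}\label{thm:fore}
The forecaster is deterministic and runs in time $\poly(n,k,\Gamma,h)$. For every $n'\le n$, every $\tau$, and every model on $[n']$ that is regular with memory $\tau$,
\[
\sum_{t=1}^{n'}\big(\|\hat y_t-y_t\|^2-\|f_t-y_t\|^2\big)\le\tO\big(1+\psi_\tau(n',W)\big),\qquad W:=\sum_{t<n'}\|\Theta_{t+1}-\Theta_t\| .
\]
\end{theorem}

\begin{proof}[Proof sketch]
For a time-invariant model we write the identity as a sum of $O(k\log n)$ bounded causal filters $\chi$. They are built so that one bank represents both $\chi$ and its composition with the model. If a layer outputs $o$, the next layer can therefore move along any of the directions $\chi*(f-o)$. These directions sum to $f-o$, so one of them removes a fixed fraction of the excess loss.

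On an interval of length $\ell$, a parameter variation $\omega$ moves the state by about $\omega\min\{\tau,\ell\}$. Rounding the model at random to one with a single switch costs only the square of this quantity per round. Cutting time into intervals on which the total is $O(1)$ gives about $\psi_\tau$ intervals.
\end{proof}

\section{Instantiation for the LQR problem}\label{sec:lqr}

\subsection{The Algorithm}

Lemma~\ref{lem:gain} provides constants $\kappa\le\lambda\le\poly(\kappa)$ and $\eta=\exp(-\poly(\kappa,d))$. It also provides a routine \textsc{Gain} that turns an $\eta$-accurate estimate of $[B\ AB\ \cdots\ A^{d_x}B]$ into a stabilizing gain. Set
\begin{gather*}
\Lambda_0=4d\kappa^{d+1}/\eta,\qquad \lambda_1=\lceil74d\kappa^2\lambda^4\rceil,\qquad \rho=1-\tfrac1{2\lambda},\qquad \alpha=\tfrac1{16\kappa\lambda^2},\\
U=2\lambda_1R,\qquad X=4\lambda^2(\kappa U+1),\qquad h=\lceil2\lambda_1\log(\lambda_1n)\rceil,
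\end{gather*}
and let $Q=\tO(1)$ be as in Lemma~\ref{lem:est}. Once it holds a gain $K$, the controller plays $u_t=-Kx_t+v_t$ with $\|v_t\|\le U$. It maintains an estimate $\hat G$ of the impulse response
\[
G_K(\theta):=\big((A-BK)^{i-1}B\big)_{i=1}^h .
\]

\textbf{Probes.} A probe lasts $d_uh$ rounds. For $j=1,\dots,d_u$ in turn, it draws a fresh random sign $\xi$, plays $v_t=\xi U\mathbf e_j$, and then plays $v=0$ for $h-1$ rounds. It records $\xi x_{t+i}/U$ as column $j$ of the $i$-th matrix, for $i\in[h]$. A \emph{burst of size $N$} is $N$ consecutive probes and returns their average.

\textbf{Learning rounds.} A \emph{run} is a maximal interval of learning rounds. Each run starts a fresh forecaster with delay $h$, dimension bound $k+3d+1$, and a suitable $\Gamma=\tO(1)$ (see Lemma~\ref{lem:run}). In round $t$ we feed it $\phi_t=(x_t,z_{t-1},1)$. We let $v_t$ be the projection of its output $\hat y_t$ onto the ball of radius $U$.

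Write $g_t=(g_t^x,g_t^u)$ and $\tilde g_t=g_t^x-K^\top g_t^u$. At the end of round $t+h$, if the run has lasted that long, we compute
\begin{equation}
q_t=g_t^u+\sum_{i=1}^h\hat G^{[i]\top}\tilde g_{t+i},\qquad y_t=v_t-\frac{\tilde q_t}{2\alpha}. \label{eq:label}
\end{equation}
Here $\tilde q_t=q_t$ if $\ip{q_t}{\hat y_t-v_t}\ge0$. Otherwise $\tilde q_t$ is $q_t$ with its component along $\hat y_t-v_t$ removed, a correction due to \citet{c20}. The label $y_t$ is sent to the forecaster. Fig.~\ref{fig:ctrl} assembles these pieces.

\begin{figure}[h!]
\centering
\fbox{\begin{minipage}{14.5cm}
Repeat the following \emph{epoch} until round $n$.
\begin{enumerate}
\item \textbf{Identify.} For $j=1,\dots,d_u$ in turn, play $u_t=a\mathbf e_j$ with $a=\Lambda_0(1+\|x_t\|)$, then $u=0$ for $d_x$ rounds. Record $x_{t+i}/a$ as column $j$ of $A^{i-1}B$, for $i\in[d_x+1]$. Obtain $K$ from \textsc{Gain}.
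\item \textbf{Start the monitor.} Set $\bar x_t=\lambda\|x_t\|$. For the rest of the epoch play $u_t=-Kx_t+v_t$ and update $\bar x_{t+1}=\rho\bar x_t+\lambda(\kappa\|v_t\|+1)$. If $\|x_{t+1}\|>\bar x_{t+1}$, raise an \emph{alarm} and end the epoch with round $t$.
\item \textbf{Settle.} Play $v_t=0$ while $\bar x_t>X$.
\item For blocks $b=0,1,2,\dots$:
\begin{enumerate}
\item \textbf{Calibrate.} Let $\hat G$ be the result of a burst of size $2^b$.
\item \textbf{Learn and audit.} Do the following $4^b$ times. Play one learning round. Then draw $j\in\{0,\dots,b\}$ with probabilities $2^{-b-j-1}$, and draw nothing with the remaining probability. If $j$ is drawn, run a burst of size $2^j$. End the epoch if its result $Y$ has $\|Y-\hat G\|_F>3Q2^{-j/2}$.
\end{enumerate}
\end{enumerate}
\end{minipage}}
\caption{The controller. Its inputs are $n$, $\kappa$, $k$ and $R$.}\label{fig:ctrl}
\end{figure}

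\subsection{Main Results}

\begin{theorem}\label{thm:main}
Under Assumptions 1--3 there is $\Lambda=\exp((1+\nu)\poly(\kappa,d))$ for which the controller of Fig.~\ref{fig:ctrl} has the following properties.
\begin{enumerate}
\item With probability one, $\|z_t\|\le\Lambda R$ for all $t$.
\item For every $\tau\in[1,\infty]$ and every $R$-bounded comparator of order $k$ with memory $\tau$ and variation $C$,
\[
\E[\Reg]\le\tO\Big(\sqrt n+n^{3/5}V^{2/5}+\psi_\tau(n,C)+\Lambda(1+V)\Big).
\]
\end{enumerate}
It uses $\poly(n,\kappa,d,k,R)$ arithmetic operations, plus one singular value decomposition and one Riccati equation per epoch.
\end{theorem}

Since $V\le2\kappa n$, the last term does not affect the rate for fixed $\kappa,d,\nu$. It is of lower order when $V=o(n)$.

\begin{proof}[Proof sketch]
The regret consists of the forecaster's regret, the number of probes, the summed squared error of $\hat G$, and a constant per epoch. In block $b$, an error $\varepsilon$ is exposed by an audit of size about $\varepsilon^{-2}$. Such audits start at rate about $2^{-b}\varepsilon^2$, so only about $2^b$ squared error accumulates before the epoch ends. The probes cost the same amount. An epoch of length $\ell$ thus costs about $\sqrt\ell$. It ends only after the plant has moved by about $\ell^{-1/4}$, or by the constant $\mu$. H\"older's inequality turns this into $\sqrt n+n^{3/5}V^{2/5}$.
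\end{proof}

\begin{remark}[DAPs and known plants]
For a fixed plant, a DAP sequence that looks $m$ steps back is a comparator of order $md_x$, with state $s_t=(\theta z^*_{t-1},w_{t-2},\dots,w_{t-m})$. Without disturbances the stored $w$'s vanish after $m$ steps, so $R$ and $\tau$ are polynomial in $m$ and the problem constants. For the usual $m=O(\log n)$, Theorem~\ref{thm:main} gives $\tO(\sqrt n+n^{1/3}C^{2/3})$ against the benchmark of \citet{bw22} with no knowledge of the plant. If the plant is known, one long run with $\hat G=G_K(\theta)$ suffices, and Lemma~\ref{lem:run} gives $\tO(1+\psi_\tau(n,C))$.
\end{remark}

The next theorem shows that the rate cannot be improved when the comparator may move at least as much as the plant.

\begin{theorem}\label{thm:lb}
Let $d_x=d_u=k=\nu=1$, $\kappa=2$, $R=4$ and $c_t(x,u)=x^2+u^2$. There is an absolute constant $c>0$ such that the following holds for all $n,V,C,\tau$ and every randomized controller. There are an instance satisfying Assumptions 1--3 with plant variation at most $V$, and an $R$-bounded comparator with memory $\tau$ and variation at most $C$, for which
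\[
\E[\Reg]\ge c\min\Big\{n,\ \sqrt n+n^{3/5}\min\{V,C\}^{2/5}+\psi_\tau(n,C)\Big\}-1 .
\]
The term $\psi_\tau(n,C)$ is forced by a fixed, known plant.
\end{theorem}

The first two terms are bounded-noise counterparts of the lower bounds of \citet{sf20} and \citet{lgk22}. The third extends the block construction of \citet{bw22}.

\section{Conclusion}

A single efficient controller can stabilize an unknown drifting linear system and attain the optimal dynamic regret under adversarial disturbances, against comparators with any length of memory. Several questions remain. Our bounds need not match when $C$ is much smaller than $V$. We have not optimized the polynomial factors or the drift rate $\mu$. The identification step uses inputs that are bounded but large, so the controller does not respect a prescribed actuator limit. Partial observation and adaptive adversaries are also left open.

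\appendix

\section{Brief overview of the results we use}\label{app:tools}

Both facts concern squared loss with labels of norm at most $\Gamma$. They hold for every sequence and every prefix of it.

\begin{fact}[\citealp{v01,aw01}]\label{fact:ridge}
For scalar labels and features in $\R^D$ of norm at most $B$, the Vovk--Azoury--Warmuth forecaster with parameter $a>0$ has regret at most $a\|\vartheta\|^2+\Gamma^2D\log(1+nB^2/a)$ against every linear predictor $\vartheta$.
\end{fact}

For vector labels we run it on each coordinate and project the result onto the ball of radius $\Gamma$. The projection cannot increase the loss.

\begin{fact}[cf.\ \citealp{fssw97}]\label{fact:ew}
Suppose $N$ experts predict in the ball of radius $\Gamma$, each on its own set of active rounds. Exponential weights has regret at most $8\Gamma^2\log N$ against each expert on that expert's rounds.
\end{fact}

Indeed, weight each expert by $\exp(\text{regret to it so far}/8\Gamma^2)$ and predict the weighted mean of the active experts. The loss is $1/(8\Gamma^2)$-exp-concave, so the total weight never increases.

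With delay $h$, we run $h+1$ copies of each procedure, one for each residue class of rounds modulo $h+1$ \citep{jgs13}. This multiplies both bounds by $h+1$.

\section{Omitted Proofs}\label{app:proofs}

\subsection{The forecaster}

\begin{lemma}\label{lem:cascade}
Let $f$ be the prediction of a time-invariant model $\Theta=[F\ E]$ with $\|\Theta\|,\|\zeta_0\|\le3\Gamma$. Suppose the spectral radius of $F$ is at most $(3\Gamma)^{1/\ell}$. Then Cascade has regret $\tO(1)$ against $f$ on its $\ell$ rounds.
\end{lemma}

\begin{proof}
Append the column $F\zeta_0$ to $E$, matching the appended feature. Then $f$ is the convolution of $\phi$ with the Taylor coefficients of $H(z)$, the first $d_y$ rows of $(I-zF)^{-1}E$. The eigenvalues $p_1,\dots,p_k$ of $rF$ satisfy $|p_i|\le e^{-2/\ell}$. By Cramer's rule,
\[
H(rz)=P(z)\Big/\prod_{i}(1-p_iz),
\]
where $P$ is a matrix polynomial with $\|P(z)\|\le(n\Gamma)^{O(k)}$ for $|z|\le e$. The constants in such exponents never depend on $c_0$.

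\emph{Step 1: notch filters.} Put $\beta=1/(3kL)$. For $|b|\le1$ define
\[
\vartheta(b)=\frac{1-b}{1-(1-\beta)b},\qquad \Phi(b)=1-(1-b)\vartheta(b)^L .
\]
We have $|\vartheta|\le2/(2-\beta)\le1+\beta$ and $|\vartheta|\le|1-b|/\beta$. Also $(1-b)(1-\vartheta)=\beta b\vartheta$, which gives $\Phi(b)=b+\beta b\sum_{l=1}^L\vartheta^l$. Therefore
\begin{equation}
|\Phi(b)|\le(1+1/k)|b|,\qquad\text{and}\qquad |1-\Phi(b)|\le2^{-L}\ \text{ if }|1-b|\le\beta/2. \label{eq:Phi}
\end{equation}
Let $\delta_j=2^{-j}$, so that $1/(4\ell)\le\delta_J\le1/\ell$. For $j<J$ put
\[
b_{i,j}(z)=e^{-\delta_j}\frac{1-p_iz}{1-e^{-2\delta_j}p_iz},\qquad N_{i,j}=\Phi\circ b_{i,j},
\]
and put $N_{i,J}=1$. With $\varsigma=e^{-\delta_j}p_iz$ we have $b_{i,j}=(e^{-\delta_j}-\varsigma)/(1-e^{-\delta_j}\varsigma)$. Hence $|b_{i,j}|\le1$ on the disc $D_j=\{|z|\le e^{\delta_j}\}$. For every $j\le J$, the functions $N_{i,j}$ and $N_{i,j}/(1-p_iz)$ are analytic on $D_j$, and there
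\begin{equation}
|N_{i,j}|\le1+\frac1k,\qquad \Big|\frac{N_{i,j}}{1-p_iz}\Big|\le\frac{2}{1-e^{-\delta_J}}\le16\ell. \label{eq:N}
\end{equation}
For $j<J$ this follows from \eqref{eq:Phi}, and for $j=J$ from $|p_i|\le e^{-2\delta_J}$.

Write $p_i=|p_i|e^{-\ii\omega_i}$. If $z$ is on the unit circle at angular distance $\varphi$ from $e^{\ii\omega_i}$, then
\[
|1-b_{i,j}(z)|=\frac{(1-e^{-\delta_j})|1+\varsigma|}{|1-e^{-2\delta_j}p_iz|}\le\frac{2\pi\delta_j}{\varphi}.
\]
So $|1-N_{i,j}(z)|\le2^{-L}$ whenever $\varphi\ge4\pi\delta_j/\beta$.

\emph{Step 2: a partition of unity.} Define one piece $\chi_0=\prod_iN_{i,0}$ of level $0$. For $j\in[J]$ and $i\in[k]$, define the piece of level $j$
\[
\chi_{i,j}=(N_{i,j}-N_{i,j-1})\prod_{i'<i}N_{i',j}\prod_{i'>i}N_{i',j-1}.
\]
These $m:=1+kJ$ pieces telescope to $\prod_iN_{i,J}=1$. Each has modulus at most $2e$ on the unit circle.

Let $\chi$ have level $j$, and let $\Xi(z)$ be either $\chi(z)$ or $\chi(z)H(rz)$. Note that $D_j\subset D_{j-1}$, and that $\|H(rz)\|\le(n\Gamma)^{O(k)}$ on the unit circle. By Step 1 there is $\Omega=(n\Gamma)^{O(k)}$ such that:
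\begin{itemize}
\item $\Xi$ is analytic on $D_j$, with norm at most $\Omega$;
\item $\|\Xi\|\le\Omega2^{-L}$ on the unit circle outside an arc of length at most $16\pi\delta_j/\beta$.
\end{itemize}
The arc depends only on $\chi$. For $\chi_0$ it is the whole circle.

\emph{Step 3: each piece is represented by a bank.} The Taylor coefficients of $\Xi$ satisfy $\|\Xi_u\|\le\Omega e^{-\delta_ju}$. Since $\delta_jT_j=L$, they are at most $\Omega2^{-L}$ for $u\ge T_j$. For $0\le u<T_j$,
\[
\frac1{T_j}\sum_{l=0}^{T_j-1}\Xi(e^{2\pi\ii l/T_j})e^{-2\pi\ii lu/T_j}=\sum_{s\ge0}\Xi_{u+sT_j},
\]
and the right side is within $\Omega2^{-L}$ of $\Xi_u$. Deleting the grid points outside the arc changes the left side by at most $\Omega2^{-L}$. The remaining points are consecutive and number at most $1+8L/\beta=1+24kL^2$. Also $r^{-u}\le3e^2\Gamma$ for $u\le\ell$. Thus $(r^{-u}\Xi_u)_{u<\ell}$ is termwise within $(n\Gamma)^{O(k)}2^{-L}$ of a combination of the filters in one bank, with coefficients of total norm at most $\Omega$. The same bank serves both choices of $\Xi$.

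Let $\mathcal T_\chi$ be convolution with $(\mathrm{Re}\,r^{-u}\chi_u)_u$ on sequences of length $\ell$. Then $\sum_\chi\mathcal T_\chi$ is the identity. Each $\mathcal T_\chi$ is the real part of the Toeplitz matrix of $\chi$ conjugated by $\mathrm{diag}(r^t)$, so $\|\mathcal T_\chi\|\le2e\,r^{-\ell}=6e^3\Gamma=:B$. Moreover $\mathcal T_\chi f$ is the convolution of $\phi$ with $(\mathrm{Re}\,r^{-u}\Xi_u)_u$ for $\Xi(z)=\chi(z)H(rz)$.

\emph{Step 4: boosting.} Let $\mathcal L(o)=\sum_{t\le\ell}\|o_t-y_t\|^2$, $\Delta=f-o^i$ and $\gamma=1/(mB^2)$. By Step 3, the sequence $o^i+\gamma\mathcal T_\chi\Delta$ is termwise within $(n\Gamma)^{O(k)}2^{-L}$ of a fixed linear function of one bank's features. Its terms, and the coefficients of that function, have norm $(n\Gamma)^{O(k)}$. For $c_0$ large, the resulting change in $\mathcal L$ and the ridge penalty are both at most $1$. A bank has $\tO(1)$ features, each of size $\poly(n,\Gamma)$. So Facts~\ref{fact:ridge} and~\ref{fact:ew} give
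\[
\mathcal L(o^{i+1})\le\mathcal L(o^i+\gamma\mathcal T_\chi\Delta)+\tO(1)\qquad\text{for every piece }\chi .
\]
Averaging over the pieces,
\begin{align*}
\mathcal L(o^{i+1})&\le\mathcal L(o^i)-\frac{2\gamma}{m}\ip{y-o^i}{\Delta}+\gamma^2B^2\|\Delta\|^2+\tO(1)\\
&=\mathcal L(o^i)-\frac{\mathcal L(o^i)-\mathcal L(f)}{p}+\tO(1),
\end{align*}
because $p=m^2B^2$. Initially $\mathcal L(o^0)-\mathcal L(f)\le n\Gamma^2$. After $p\log(n\Gamma^2)$ layers the excess is at most $1+p\cdot\tO(1)=\tO(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fore}]
The running time is clear from Fig.~\ref{fig:fore}. Call an interval \emph{short} if its length $\ell$ and the variation $\omega$ of $\Theta_t$ inside it satisfy $8\Gamma\omega\sqrt\ell\min\{\tau,\ell\}\le1$. We first show that the regret on a short interval is $\tO(1)$.

Number its rounds $1,\dots,\ell$ and hold all features, labels and predictions fixed. Put $m=2\Gamma\min\{\tau,\ell\}$. Then
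\[
\sum_{u=1}^t\|F_t\cdots F_{u+1}\|\le m\quad(t\le\ell),\qquad m\omega\le\frac1{4\sqrt\ell}.
\]
Draw $s\in\{2,\dots,\ell\}$ with probability $\|\Theta_s-\Theta_{s-1}\|/\omega$, and set
\[
\tilde\Theta_t=\Theta_1+\mathbf 1\{t\ge s\}\,\omega\,\frac{\Theta_s-\Theta_{s-1}}{\|\Theta_s-\Theta_{s-1}\|}.
\]
If $\omega=0$, set $\tilde\Theta_t=\Theta_1$. Then $\E\tilde\Theta_t=\Theta_t$, and both values of $\tilde\Theta$ are within $2\omega$ of every $\Theta_t$.

Let $\tilde\zeta$ be the state of the rounded model started at $\zeta_0$. The error $\epsilon_t=\tilde\zeta_t-\zeta_t$ obeys
\[
\epsilon_t=F_t\epsilon_{t-1}+(\tilde\Theta_t-\Theta_t)(\zeta_{t-1},\phi_t)+(\tilde F_t-F_t)\epsilon_{t-1}.
\]
Unrolling gives $\max_t\|\epsilon_t\|\le2m\omega(2\Gamma+\max_t\|\epsilon_t\|)$, so $\|\epsilon_t\|\le8\Gamma m\omega\le2\Gamma/\sqrt\ell$. The middle term of the recursion has mean zero, so $\|\E\epsilon_t\|\le2m\omega\cdot2\Gamma/\sqrt\ell\le\Gamma/\ell$. Since $\|f_t-y_t\|\le2\Gamma$, the expected loss of the rounded model exceeds that of $f$ by at most $\ell(4\Gamma^2/\ell+4\Gamma^2/\ell)=8\Gamma^2$. Fix a draw that achieves this bound.

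The rounded model consists of at most two time-invariant pieces, with parameters and states bounded by $3\Gamma$. If $F'$ is the transition matrix of either piece, then for $i\le\ell$,
\[
(F')^i=F_i\cdots F_1+\sum_{u=1}^iF_i\cdots F_{u+1}(F'-F_u)(F')^{u-1}.
\]
As $2m\omega\le1/2$, this gives $\max_{i\le\ell}\|(F')^i\|\le2\Gamma$. So $F'$ has spectral radius at most $(2\Gamma)^{1/\ell}$. Each piece is a union of $O(\log n)$ dyadic intervals of length at most $\ell$. Lemma~\ref{lem:cascade} and Fact~\ref{fact:ew} apply on each of them, which proves the claim.

Now cut $[n']$ greedily into maximal short intervals, of lengths $\ell_i$. Let $\omega_i$ be the variation of the $i$-th interval including its outgoing increment. By maximality, $\psi_\tau(2\ell_i,8\Gamma\omega_i)\ge1$ for every interval but the last. By \eqref{eq:psi}, there are at most $1+8\Gamma\psi_\tau(n',W)$ intervals.
\end{proof}

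\subsection{Stabilization}\label{app:stab}

\begin{lemma}\label{lem:robust}
If $\sigma(F)\le s$ and $\|F_j-F\|\le1/(2s)$ for all $j$, then $\|F_i\cdots F_1\|\le s(1-\frac1{2s})^i$. In particular $\sigma(F_1)\le2s^2$.
\end{lemma}
\begin{proof}
The norm $|x|=\sum_{i\ge0}\|F^ix\|$ satisfies $\|x\|\le|x|\le s\|x\|$ and $|Fx|=|x|-\|x\|$. Hence $|F_jx|\le|x|-\|x\|/2\le(1-\frac1{2s})|x|$.
\end{proof}

\begin{lemma}\label{lem:gain}
There are $\kappa\le\lambda\le\poly(\kappa)$, $\eta=\exp(-\poly(\kappa,d))$ and a routine \textsc{Gain} whose output always satisfies $\|K\|\le\lambda$, with the following property. If its input is within $\eta$ of $[B\ AB\ \cdots\ A^{d_x}B]$ for some $[A\ B]\in\mathcal P$, then $\sigma(A-BK)\le\lambda$.
\end{lemma}

\begin{proof}
Let $\gamma\in(0,1)$ be chosen below and put $\eta=\gamma^{d_x+1}$. The input contains $\eta$-accurate estimates $\hat{\mathcal C}$ of $\mathcal C=[B\ \cdots\ A^{d_x-1}B]$ and $\hat{\mathcal C}'$ of $A\mathcal C$.

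\emph{The routine.} One of the intervals $(\gamma^{j+1},\gamma^j]$, $0\le j\le d_x$, contains no singular value of $\hat{\mathcal C}$. Put $s=\gamma^j$ for that $j$. Let $\Pi$ project onto the left singular vectors with singular value above $s$, and let $Z=(\Pi\hat{\mathcal C})^+$. Put $\hat A=\Pi\hat{\mathcal C}'Z$, and let $\hat B$ be the first block of $\Pi\hat{\mathcal C}$. Solve the Riccati equation with identity weights for $(\hat A,\hat B)$ on the range of $\Pi$. If it has a solution $0\preceq P\preceq8\kappa^6I$, return the optimal gain, extended by zero on $\ker\Pi$. Otherwise return $0$.

\emph{Analysis.} We have $\hat{\mathcal C}Z=\Pi$, $\|Z\|\le1/s$ and $\eta\le\gamma s$. So $\|\mathcal CZ-\Pi\|\le\gamma$ and $\|(I-\Pi)\mathcal C\|\le2\gamma s$. By the Cayley--Hamilton theorem, $A\mathcal C=\mathcal CT$ with $\|T\|\le1+(1+\kappa)^d$. Therefore $\|\hat B-B\|\le3\gamma$, and
\begin{align*}
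\|\hat A-A\Pi\|&\le\|\Pi(\hat{\mathcal C}'-A\mathcal C)Z\|+\|(I-\Pi)\mathcal CTZ\|+\|A(\mathcal CZ-\Pi)\|\\
&\le(1+2\|T\|+\kappa)\gamma .
\end{align*}
The matrix $A'=\hat A+A(I-\Pi)$ is at the same distance from $A$. With respect to $\mathrm{range}\,\Pi\oplus\ker\Pi$,
\[
A'=\begin{pmatrix}\hat A&A_{12}\\0&A_{22}\end{pmatrix},\qquad \|A_{12}\|\le\kappa,
\]
and $\hat B$ maps into the first summand.

For small $\gamma$, Lemma~\ref{lem:robust} gives $\sigma(A'-\hat BK^\star)\le2\kappa^2$. This matrix is block triangular, so both of its diagonal blocks obey the same bound. Thus $\sigma(A_{22})\le2\kappa^2$. Also the LQR cost of $(\hat A,\hat B)$ from a unit initial state is at most $(1+\kappa^2)4\kappa^4\le8\kappa^6=:p_0$, so the routine finds $P$.

With $F=\hat A-\hat BK$, the identity $P=I+K^\top K+F^\top PF$ gives $\|K\|\le\sqrt{p_0}$ and $\|F^i\|\le\sqrt{p_0}(1-1/p_0)^{i/2}$. So $\sigma(F)\le2p_0^{3/2}$, and by triangularity
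\[
\sigma(A'-\hat BK)\le 2p_0^{3/2}+2\kappa^2+4\kappa^3p_0^{3/2}=:\lambda_0 .
\]
For small $\gamma$, Lemma~\ref{lem:robust} now gives $\sigma(A-BK)\le2\lambda_0^2=:\lambda$. Both conditions on $\gamma$ hold with $1/\gamma=\poly(\kappa)(1+\kappa)^d$.
\end{proof}

Call the rounds of steps 1 and 3 of Fig.~\ref{fig:ctrl} \emph{recovery rounds}. All other rounds belong to step 4, where
\begin{equation}
\|x_t\|\le\bar x_t\le X, \label{eq:X}
\end{equation}
because $\rho X+\lambda(\kappa U+1)\le X$.

Put $\varrho=1-\frac1{4\lambda}$. There is $\Lambda_1=\exp(\poly(\kappa,d))$ such that every recovery round $t$ of an epoch starting at $s$ satisfies
\begin{equation}
U+\|z_t\|+\|x_{t+1}\|\le\Lambda_1\varrho^{\,t+1-s}(U+\|x_s\|). \label{eq:grow}
\end{equation}
Indeed, step 1 lasts at most $2d^2$ rounds, and each multiplies $1+\|x_t\|$ by $O(\kappa\Lambda_0)$. In step 3 we have $\bar x_t>X\ge\max\{U,4\lambda^2\}$ and $\|x_t\|\le\bar x_t$. So there the left side of \eqref{eq:grow} is $O(\kappa\lambda)\bar x_t$, and $\bar x_{t+1}\le\varrho\bar x_t$.

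\textbf{The constant $\mu$.} We take the largest $\mu$ satisfying
\begin{equation}
4d(d+1)\kappa^d\mu\le\eta,\qquad 4\lambda\lambda_1\mu\le1,\qquad \lambda_1^2(2\kappa\lambda)^{\lambda_1}\mu\le1,\qquad \Lambda_1^{\mu}\le\varrho^{-1/2}. \label{eq:mu}
\end{equation}
It depends only on $\kappa$ and $d$.

\textbf{Segments.} Cut $[n]$ greedily into maximal intervals $I$ with $V_I<\mu$, called \emph{segments}. A \emph{breakpoint} is the last round of any segment except the final one. Every such segment has variation at least $\mu$ once its outgoing increment is included. So the number of breakpoints is $S\le V/\mu$. By Assumption 3, an interval $I$ contains at most $1+\nu+\mu|I|$ of them.

An epoch is \emph{calm} if it lies within one segment. An epoch that is not calm contains a breakpoint. We write $\theta^\circ=[A^\circ\ B^\circ]$ for the first plant of a segment, and $A_t^K=A_t-B_tK$. Within the segment, $\|A_t^K-(A^\circ-B^\circ K)\|\le2\lambda\mu$.

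\begin{lemma}\label{lem:calm}
If a calm epoch completes step 1, then $\sigma(A^\circ-B^\circ K)\le\lambda$ and the epoch raises no alarm.
\end{lemma}
\begin{proof}
In step 1, the state $x_{t+i}$ differs from $aA_{t+i-1}\cdots A_{t+1}B_t\mathbf e_j$ by at most $\kappa^{d+1}(1+\|x_t\|)$. So each recorded column is within $\kappa^{d+1}/\Lambda_0+(d+1)\kappa^d\mu\le\eta/(2d)$ of its value for $\theta^\circ$. There are at most $2d^2$ columns, so Lemma~\ref{lem:gain} applies. By Lemma~\ref{lem:robust} and \eqref{eq:mu}, a product of $i$ matrices $A_t^K$ from the segment has norm at most $\lambda\rho^i$. Unrolling $x_{t+1}=A_t^Kx_t+B_tv_t+w_t$ gives $\|x_{t+1}\|\le\bar x_{t+1}$.
\end{proof}

\begin{lemma}\label{lem:recover}
There is $\Lambda_2=\exp((1+\nu)\poly(\kappa,d))$ such that $\|z_t\|\le\Lambda_2R$ for all $t$. Moreover, every maximal interval of recovery rounds has total cost at most $\Lambda_2R^2$.
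\end{lemma}
\begin{proof}
In step 4 the first claim follows from \eqref{eq:X}. Consider a maximal interval of recovery rounds starting at $s$. Either $s=1$ or round $s-1$ belongs to step 4, so $U+\|x_s\|\le\poly(\kappa,d)R$. Let $t$ lie in the interval, and suppose that $m$ epochs were completed in $[s,t-1]$. Each of them ended in an alarm, so by Lemma~\ref{lem:calm} each contains a breakpoint. Hence $m\le1+\nu+\mu(t-s)$. Chaining \eqref{eq:grow} and using \eqref{eq:mu},
\[
U+\|z_t\|\le\Lambda_1^{m+1}\varrho^{\,t-s}(U+\|x_s\|)\le\Lambda_1^{\nu+2}\varrho^{(t-s)/2}\poly(\kappa,d)R .
\]
Since $c_t(z_t)\le\kappa(U+\|z_t\|)^2$, the costs are bounded by a geometric series.
\end{proof}

\subsection{Probes and audits}

Given the current gain $K$, call a segment \emph{tame} if $\sigma(A^\circ-B^\circ K)\le\lambda_1$, and \emph{wild} otherwise. Let $G_t^{[i]}=A^K_{t+i-1}\cdots A^K_{t+1}B_t$ be the true response of $x_{t+i}$ to $v_t$.

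In a tame segment, Lemma~\ref{lem:robust} and \eqref{eq:mu} bound every product of $i$ matrices $A_t^K$ by $\lambda_1(1-\frac1{2\lambda_1})^i$. For $i=h$ this is at most $1/n$. Replacing one factor at a time then gives
\begin{equation}
\|G_t^{[i]}-G_K(\theta_{t'})^{[i]}\|\le\tO(V_I) \label{eq:lip}
\end{equation}
whenever $i\le h$ and $I$ is an interval of the segment that contains $t'$ and $[t,t+i-1]$.

The \emph{window} of a probe or burst is the set of rounds it would occupy if it were not interrupted. The probabilities in the next two lemmas are conditional on the history at its start.

\begin{lemma}\label{lem:wild}
A probe whose window lies in a wild segment raises an alarm with probability at least $1/2$.
\end{lemma}
\begin{proof}
Let $F=A^\circ-B^\circ K$. We claim that some $j$ satisfies
\begin{equation}
\sum_{i=1}^{\lambda_1}\|F^{i-1}B^\circ\mathbf e_j\|>18\kappa\lambda^3. \label{eq:bad}
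\end{equation}
Suppose not. Let $K^\star$ be the gain of Assumption 1 for $\theta^\circ$, and let $F_\star=A^\circ-B^\circ K^\star$. Then
\[
F^i=F_\star^i+\sum_{l<i}F^lB^\circ(K^\star-K)F_\star^{i-1-l}.
\]
Hence $\sum_{i=0}^{\lambda_1}\|F^i\|\le\kappa+18d\kappa\lambda^3\cdot2\lambda\cdot\kappa\le\lambda_1/2$. So $\|F^m\|\le1/2$ for some $m\in[\lambda_1]$. It follows that $\sigma(F)\le2\sum_{i<m}\|F^i\|\le\lambda_1$, which contradicts wildness.

Fix $j$ as in \eqref{eq:bad}, and condition on reaching the $j$-th impulse, in round $t$, without an alarm. The two signs give the same monitor values, and $\bar x_{t+i}\le\rho^{i-1}X+2\lambda^2$ for $i\in[h]$. They give states $x_{t+i}$ that differ by $2UG_t^{[i]}\mathbf e_j$. If neither sign raised an alarm within $\lambda_1\le h$ rounds, we would have
\[
\sum_{i=1}^{\lambda_1}\|G_t^{[i]}\mathbf e_j\|\le\frac{2\lambda X+2\lambda^2\lambda_1}{U}\le16\kappa\lambda^3+2\lambda^2 .
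\]
This sum differs from the one in \eqref{eq:bad} by at most $\lambda_1^2(2\kappa\lambda)^{\lambda_1}\mu\le1$, a contradiction. So at least one sign raises an alarm.
\end{proof}

\begin{lemma}\label{lem:est}
There is $1\le Q=\tO(1)$, computable from the algorithm's inputs, with the following property. Consider a burst of size $N$ whose window lies in a tame segment. With probability at least $1-n^{-2}$, either it raises an alarm or its result $Y$ satisfies
\[
\|Y-G_K(\theta_{t'})\|_F\le Q(N^{-1/2}+V_I)
\]
for every interval $I$ of the segment that contains the window, and every $t'\in I$.
\end{lemma}
\begin{proof}
Imagine the burst continued regardless of alarms. For an impulse in round $t$,
\[
\xi x_{t+i}/U=G_t^{[i]}\mathbf e_j+\xi m_{t,i},\qquad i\in[h].
\]
Here $m_{t,i}$ is determined by $x_t$ and the adversary's fixed sequences, so it is determined before $\xi$ is drawn. If no alarm occurs, then $\|m_{t,i}\|\le X/U+\kappa\lambda_1$ for all impulses. Replace $m_{t,i}$ by $0$ whenever it violates this bound; this changes nothing when there is no alarm. Each of the $hd_xd_u$ entries of the summed noise is now a martingale with $N$ increments of size $\tO(1)$. Azuma's inequality, a union bound and \eqref{eq:lip} finish the proof.
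\end{proof}

For a learning round $t$, define the model error
\[
\varepsilon_t=\begin{cases}\min\{1,\|G_K(\theta_t)-\hat G\|_F\}&\text{if the segment of $t$ is tame,}\\ 1&\text{if it is wild.}\end{cases}
\]
Let $N_{\rm ep}$ and $N_{\rm pr}$ be the numbers of epochs and of probes started.

\begin{lemma}\label{lem:audit}
We have $\E N_{\rm ep}\le S+2+4n^{1/5}V^{4/5}$, and
\[
\E\Big[N_{\rm pr}+\sum_{\text{learning }t}\varepsilon_t^2\Big]\le\tO\big(\sqrt{n(S+1)}+n^{3/5}V^{2/5}\big).
\]
\end{lemma}

\begin{proof}
Let epoch $i$ have length $\ell_i$, plant variation $V_i$ and last block index $b_i$ (zero if it has no block). Then $4^{b_i}\le4\ell_i$. Put $Z=\sum_i2^{b_i}$.

\emph{Step 1: epochs end only when the plant has moved.} With probability at least $1-1/n$, the conclusion of Lemma~\ref{lem:est} holds for every burst to which it applies.On this event, consider a calm epoch other than the last. By Lemma~\ref{lem:calm}, its segment is tame and it ends with a failed audit, say of size $2^j\le2^{b_i}$. Applying Lemma~\ref{lem:est} to that audit and to the last calibration gives
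\[
3Q2^{-j/2}<\|Y-\hat G\|_F\le2Q2^{-j/2}+2QV_i .
\]
Hence $2^{-b_i/2}\le2V_i$, and therefore
\[
2^{b_i}\le(4\ell_i)^{3/5}(2V_i)^{2/5},\qquad 1\le(4\ell_i)^{1/5}(2V_i)^{4/5}.
\]
There are at most $S+1$ other epochs, and they contribute at most $2\sqrt{n(S+1)}$ to $Z$. Off the event, $Z\le2n$ and $N_{\rm ep}\le n$. H\"older's inequality now gives the bound on $\E N_{\rm ep}$, as well as
\[
\E Z\le2\sqrt{n(S+1)}+4n^{3/5}V^{2/5}+2 .
\]

\emph{Step 2: the number of probes.} Calibrations use at most $2Z$ probes. A learning round in block $b$ is followed by at most $(b+1)2^{-b}$ audit probes in conditional expectation. The block has at most $4^b$ learning rounds, and $b=O(\log n)$. So $\E N_{\rm pr}\le\tO(\E Z)$.

\emph{Step 3: errors do not persist.} Take a learning round $t$ in block $b$ with $\varepsilon_t>0$. Let $j$ be the least integer with $6Q2^{-j/2}\le\varepsilon_t$. Then $j\ge1$ and $\varepsilon_t^2\le72Q^22^{-j}$. Let $I_t=[t,t+2^jd_uh]$. Assign $t$ to the first of the following cases that applies.

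(a) $j>b$. Then $\varepsilon_t^2\le72Q^22^{-b}$, so these rounds contribute $\tO(Z)$ in total. In the remaining cases $j$ takes $O(\log n)$ values.

(b) $I_t$ is not contained in a segment. For each $j$ there are at most $\min\{n,(S+1)2^jd_uh\}$ such rounds. They contribute $\tO(S+1)$, and $S+1\le\sqrt{n(S+1)}$.

(c) $V_{I_t}>2^{-j/2}$. Each increment of the plant lies in at most $2^jd_uh$ of these windows. So for each $j$ there are at most $\min\{n,2^{3j/2}d_uhV\}$ such rounds. They contribute
\[
\tO\big(\min\{n2^{-j},2^{j/2}V\}\big)\le\tO(n^{1/3}V^{2/3})\le\tO(n^{3/5}V^{2/5}),
\]
where the last step uses $V\le2\kappa n$.

(d) None of the above. Then an audit of size $2^j$ after round $t$ ends the epoch with probability at least $1/2$. In a wild segment this is Lemma~\ref{lem:wild}. In a tame segment, Lemma~\ref{lem:est} shows that with probability at least $3/4$, either there is an alarm or
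\[
\|Y-\hat G\|_F\ge\varepsilon_t-2Q2^{-j/2}\ge4Q2^{-j/2}.
\]
Let $\iota_t$ indicate that the epoch ends in round $t$ or in the audit that follows it. The history at the start of round $t$ determines $b$, $\varepsilon_t$ and the case. Given that history,
\[
\Pr(\iota_t=1)\ge2^{-b-j-2}\ge\frac{2^{-b}\varepsilon_t^2}{288Q^2}.
\]
Epoch $i$ has at most one round with $\iota_t=1$, and that round lies in block $b_i$. So the expected contribution of this case is at most $288Q^2\,\E Z$.
\end{proof}

\subsection{The regret of the controller}

For a run $I$, let $S_I$ be the number of breakpoints in $I$. Let $W_I$ be the variation of $M_t$ plus the variation of $\theta_t$ on $I\cup\{\min I-1\}$. Both $K$ and $\hat G$ are constant during a run.

\begin{lemma}\label{lem:run}
For every run $I$ and every comparator as in Theorem~\ref{thm:main},
\[
\sum_{t\in I}\big(c_t(z_t)-c_t(z_t^*)\big)\le\tO\Big(1+\psi_\tau(|I|,W_I)+V_I+S_I+\sum_{t\in I}\varepsilon_t^2\Big).
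\]
\end{lemma}

\begin{proof}
Put $v_t^*=u_t^*+Kx_t^*$, so that $\|v_t^*\|\le2\lambda R\le U$. Put $\delta_t^x=x_t-x_t^*$ and $\delta_t^v=v_t-v_t^*$. The disturbances cancel in the difference of the two trajectories:
\begin{equation}
\delta^x_{t+1}=A_t^K\delta^x_t+B_t\delta^v_t. \label{eq:diff}
\end{equation}
By \eqref{eq:X} and Assumption 2, all of $\hat G,g_t,\delta_t^x,\delta_t^v,\phi_t,q_t,y_t$ have norm $\tO(1)$. These bounds do not depend on the forecaster, because $\|v_t\|\le U$ and $\|\tilde q_t\|\le\|q_t\|$.

\emph{Step 1: linearization.} Since $\|\delta_t^v\|\le2\lambda\|z_t-z_t^*\|$, strong convexity gives
\[
c_t(z_t)-c_t(z_t^*)\le\ip{g^u_t}{\delta^v_t}+\ip{\tilde g_t}{\delta^x_t}-2\alpha\|\delta^v_t\|^2 .
\]
Let $I^+$ be $I$ without its first $h$ rounds, and let $I^-$ be $I$ without its last $h$ rounds. For $t\in I^+$ put $r_t=\delta_t^x-\sum_{i=1}^h\hat G^{[i]}\delta^v_{t-i}$. Substitute this and exchange the order of summation. Only $O(h^2)$ boundary terms arise, so by \eqref{eq:label},
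\begin{equation}
\sum_{t\in I}\big(c_t(z_t)-c_t(z_t^*)\big)\le\sum_{t\in I^-}\ip{q_t}{\delta_t^v}+\sum_{t\in I^+}\ip{\tilde g_t}{r_t}-2\alpha\sum_{t\in I}\|\delta_t^v\|^2+\tO(1). \label{eq:lin}
\end{equation}

\emph{Step 2: the model error enters quadratically.} We always have $\|r_t\|\le\tO(1)$. This suffices for the rounds with $\varepsilon_t=1$, and for the at most $hS_I$ rounds for which $[t-h,t]$ is not contained in a segment. In every other round, $[t-h,t]$ lies in a tame segment and $\varepsilon_t=\|G_K(\theta_t)-\hat G\|_F$. Unrolling \eqref{eq:diff} for $h$ steps and using \eqref{eq:lip},
\[
\|r_t\|\le\varepsilon_t\sum_{i=1}^h\|\delta^v_{t-i}\|+\tO\big(1/n+V_{[t-h,t]}\big).
\]
Moreover $\|\tilde g_t\|\varepsilon_t\|\delta^v_{t-i}\|\le\frac\alpha h\|\delta^v_{t-i}\|^2+\tO(\varepsilon_t^2)$. Hence
\begin{equation}
\sum_{t\in I^+}\ip{\tilde g_t}{r_t}\le\alpha\sum_{t\in I}\|\delta^v_t\|^2+\tO\Big(1+V_I+S_I+\sum_{t\in I}\varepsilon_t^2\Big). \label{eq:quad}
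\end{equation}

\emph{Step 3: reduction to forecasting.} The difference $\tilde q_t-q_t$ is a nonnegative multiple of $\hat y_t-v_t$. Also $\ip{\hat y_t-v_t}{v_t-v_t^*}\ge0$, because $v_t$ is the projection of $\hat y_t$ onto a ball containing $v_t^*$. Therefore
\begin{align}
\ip{q_t}{\delta_t^v}-\alpha\|\delta_t^v\|^2&\le\ip{\tilde q_t}{\delta_t^v}-\alpha\|\delta_t^v\|^2
=\alpha\big(\|v_t-y_t\|^2-\|v_t^*-y_t\|^2\big)\notag\\
&\le\alpha\big(\|\hat y_t-y_t\|^2-\|v_t^*-y_t\|^2\big). \label{eq:sq}
\end{align}
The last step uses $\ip{\hat y_t-v_t}{\tilde q_t}\ge0$.

\emph{Step 4: $v^*$ is the prediction of a regular model.} Since $w_{t-1}=x_t-\theta_{t-1}z_{t-1}$,
\[
(s_t,x_t^*)=A^{\rm cl}_{t-1}(s_{t-1},x_{t-1}^*)+E'_t\phi_t,\qquad v_t^*=H_t(s_t,x_t^*)+D_t\phi_t .
\]
Here $A^{\rm cl}_{t-1},E_t',H_t,D_t$ are polynomials of bounded degree in $M_{t-1},M_t,\theta_{t-1}$ and $K$. The constant coordinate of $\phi_t$ carries the affine terms. So $\zeta_t=(v_t^*,s_t,x_t^*)$, padded with zeros, is the state of a model with
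\[
F_t=\begin{pmatrix}0&H_tA^{\rm cl}_{t-1}\\0&A^{\rm cl}_{t-1}\end{pmatrix},\qquad E_t=\begin{pmatrix}H_tE_t'+D_t\\E_t'\end{pmatrix}.
\]
A product of consecutive $F_t$'s has the same form, with $A^{\rm cl}_{t-1}$ replaced by the corresponding product. By Definition~\ref{def:comp}, the model is regular with memory $\tau$ for some $\Gamma=\tO(1)$ computable from the algorithm's inputs. We take $\Gamma$ large enough to bound the features and labels too. The variation of the model on $I$ is $\tO(W_I)$.

Theorem~\ref{thm:fore} holds for every sequence, so it does not matter that the features and labels depend on earlier predictions. It bounds the sum of \eqref{eq:sq} over $I^-$ by $\tO(1+\psi_\tau(|I|,W_I))$. Combining this with \eqref{eq:lin} and \eqref{eq:quad} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound on $z_t$ is in Lemma~\ref{lem:recover}, and the running time follows from Theorem~\ref{thm:fore}.

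The comparator's costs are nonnegative. So recovery rounds contribute at most $\Lambda_2R^2N_{\rm ep}$ to the regret, and probes contribute $\tO(N_{\rm pr})$. Every run directly follows a probe. Hence there are at most $N_{\rm pr}$ runs, and $\sum_IW_I\le C+V$. Summing Lemma~\ref{lem:run} over runs with \eqref{eq:psi}, and using Lemma~\ref{lem:audit} and $S\le V/\mu$, we get
\begin{align*}
\E[\Reg]\le\tO\Big(&\sqrt n+n^{3/5}V^{2/5}+\psi_\tau(n,C)\\
&+\sqrt{nV/\mu}+\Lambda_2\big(1+V/\mu+n^{1/5}V^{4/5}\big)\Big).
\end{align*}
With $a=n^{3/5}V^{2/5}$,
\begin{align*}
\sqrt{nV/\mu}&=a^{5/6}(V/\mu^3)^{1/6}\le a+V/\mu^3,\\
\Lambda_2n^{1/5}V^{4/5}&=a^{1/3}(\Lambda_2^{3/2}V)^{2/3}\le a+\Lambda_2^{3/2}V .
\end{align*}
The theorem follows with $\Lambda=\Lambda_2^{3/2}/\mu^3$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We construct two random instances and use whichever gives the larger bound. A deterministic instance and comparator then follow by averaging. Both instances have $A_t=0$, so Assumptions 1 and 2 hold. The total cost of a trajectory is $\sum_{t<n}(x_{t+1}^2+u_t^2)+u_n^2$. Since $\kappa$ and $d$ are fixed, $\mu$ is an absolute constant.

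\emph{Instance 1: an unknown plant.} Let $V'=\min\{V,C\}$, and put
\[
L=\min\big\{n-1,\lceil\max\{(n/V')^{4/5},1/\mu\}\rceil\big\},\qquad \epsilon=\tfrac14L^{-1/4},
\]
with $L=n-1$ if $V'=0$. Form $m=\lfloor(n-1)/L\rfloor$ consecutive blocks of length $L$. In each block draw an independent sign and put $B_t=b=1\pm\epsilon$. Keep the last value in any remaining rounds. Either there is only one block, or the changes are at least $1/\mu$ rounds apart and total at most $2\epsilon n/L\le V'$. In both cases Assumption 3 and the variation budget hold.

Let $w_t=(1+b)/4+\xi_t$, where the $\xi_t$ are independent with density $f(\xi)=4\cos^2(2\pi\xi)$ on $[-\frac14,\frac14]$. Then $|w_t|\le1$. Writing $u_t=a_t-\frac14$, we have $x_{t+1}=\frac14+ba_t+\xi_t$. So the agent learns about $b$ only through $a_t$. Given $b$ and $a_t$, the mean of $x_{t+1}^2+u_t^2$ exceeds its minimum by
\[
(1+b^2)(a_t-a_\pm)^2,\qquad a_\pm:=\frac{1-b}{4(1+b^2)} .
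\]
The numbers $a_+$ and $a_-$ have opposite signs, and their moduli lie in $[\epsilon/11,\epsilon/6]$. The comparator plays $a_\pm-\frac14$ through its affine term. It has $A_t^{\rm cl}=0$ and variation at most $V'$, and
\[
\E[\Reg]\ge\E\sum_{t<n}(a_t-a_\pm)^2-1 .
\]

Fix a block, and condition on its past and on the agent's randomness. Let $\mathcal E_\pm$ be the event that $\sum_t(a_t-a_\pm)^2<L\epsilon^2/121$ over the block. These two events are disjoint, and on either one $\sum_ta_t^2\le L\epsilon^2/15=:D$. Modify the agent so that it plays $a_t=0$ from the moment it would exceed the budget $D$, and count that outcome as neither event. This does not change the probability of $\mathcal E_+$ or $\mathcal E_-$ under either sign.

Since $\int((\sqrt f)')^2=4\pi^2$, two translates of $f$ at distance $2\epsilon|a|$ have Hellinger affinity at least $1-8\pi^2\epsilon^2a^2$. By backward induction on the remaining budget, the two laws of the block's transcript have affinity at least $1-8\pi^2\epsilon^2D$. Their total variation distance is therefore at most
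\[
4\pi\epsilon\sqrt D=\frac{\pi}{4\sqrt{15}}<\frac13 .
\]
Hence the event matching the true sign fails with probability at least $1/3$. Each block thus contributes at least $L\epsilon^2/363=\Omega(\sqrt L)$, and
\[
\E[\Reg]+1\ge\Omega(n/\sqrt L)\ge\Omega\big(\min\{n,\sqrt n+n^{3/5}(V')^{2/5}\}\big).
\]

\emph{Instance 2: a comparator with memory.} We may assume $C>0$. Let $B_t=1$, and let the $w_t$ be independent random signs. Every controller has expected cost at least $n-1$. Put
\[
L=\big\lceil\max\{(2n/C)^{2/5},\,(2n/(\tau C))^{2/3}\}\big\rceil ,
\]
and form $m=\lfloor(n-1)/(2L)\rfloor$ consecutive blocks of length $2L$. Let $\varphi_i=\min\{i,2L-i\}/L$ for $0\le i<2L$, so that $\|\varphi\|^2\ge2L/3$. On each block let $s=\pm\varphi/(3\|\varphi\|)$, with the sign opposite to that of $\ip{\varphi}{w}$ on the block. After the last block let $s_t=0$.

Playing $u_t^*=s_t$ costs $n-1+2\sum_ts_tw_t+2\sum_ts_t^2$. Khintchine's inequality gives $\E|\ip{\varphi}{w}|\ge\|\varphi\|/\sqrt2$. So
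\[
\E[\Reg]\ge m\Big(\frac{\sqrt2}{3}-\frac29\Big)\ge\frac m5\ge\Omega\big(\min\{n,\psi_\tau(n,C)\}\big)-1 .
\]

These inputs are produced by the order-one comparator
\[
s_{t+1}=(1-1/\tau)s_t+\beta_t,\qquad u_t^*=s_t,\qquad \beta_t:=s_{t+1}-s_t+s_t/\tau .
\]
For $i\ge1$, its closed loop satisfies $\|(A^{\rm cl})^i\|\le\sqrt2(1-1/\tau)^{i-1}\le4e^{-i/\tau}$. Also $|s_t|\le\frac12L^{-1/2}$. So it is $4$-bounded with memory $\tau$.

In each block the slope $s_{t+1}-s_t$ changes at most twice, by at most $L^{-3/2}$ each time. The term $s_t/\tau$ varies by at most $L^{-1/2}/\tau$. The total variation of $\beta_t$ is therefore at most
\[
\frac{n}{2L}\cdot\frac{3}{\sqrt L\,\min\{L,\tau\}}\le C,
\]
by the choice of $L$.
\end{proof}

\end{document}
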